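\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand\ens[1]{\{1,\dots,#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\esp{\mathbb{E}}
\def\pr{\mathbb{P}}

\title{Variance Bounds and Longest Common Subsequences:\\ Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of a square integrable function of independent random variables splits into terms $B_k$, obtained by resampling the variables in a random order. Deslandes and Houdr\'e proved that these terms form a completely monotone sequence. They also proved that $B_1$ stays bounded away from zero for the length of the longest common subsequences of two independent uniform binary words of equal length. We give short, self-contained proofs of both theorems. The first reduces to one binomial expansion. The second comes from counting how often an optimal alignment switches from skipping letters of one word to skipping letters of the other, and gives $B_1\geq 5\cdot 10^{-9}$ for all long enough words.
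\end{abstract}

\section{Introduction and first results}

This note simplifies the proofs of two theorems of Deslandes and Houdr\'e \cite{DH}: the complete monotonicity theorem on which their jackknife inequalities rest \cite[Theorem 1.2]{DH}, and their lower bound for longest common subsequences of uniform binary words \cite[Theorem 4.5]{DH}. We keep their notation. In this section, $X_1,\dots,X_n$ are independent random variables, $(X_1',\dots,X_n')$ is an independent copy of $(X_1,\dots,X_n)$, and $S=S(X_1,\dots,X_n)$ is real valued and square integrable. For $A\subset\ens{n}$, a superscript $A$ means that $X_j'$ is substituted for $X_j$ whenever $j\in A$, and $\Delta_AS:=\sum_{C\subset A}(-1)^{|C|}S^C$.

For $0\leq r\leq n$, let $c_r$ be the average of $\esp(SS^A)$ over the sets $A$ with $r$ elements, and let
\[
B_k:=c_{k-1}-c_k,\qquad 1\leq k\leq n.
\]
Since $c_0=\esp S^2$ and $c_n=(\esp S)^2$, we have $\Var S=B_1+\dots+B_n$. This decomposition goes back to Chatterjee \cite{Ch}, and Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} showed that $B_1\geq\dots\geq B_n\geq 0$. Write $Da_k:=a_k-a_{k+1}$. The next theorem extends these inequalities to all the iterates of $D$. It is used in \cite{DH} to recover and extend the two-sided bounds of Bousquet and Houdr\'e \cite{BH}.

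\begin{thm}[{\cite[Theorem 1.2]{DH}}]\label{thm:cm}
Let $\ell\geq 0$ and $k\geq 1$ be such that $k+\ell\leq n$. For a permutation $i\in\mathfrak S_n$, let $\alpha=\{i_1,\dots,i_{\ell+1}\}$ and $\beta=\{i_{\ell+2},\dots,i_{k+\ell}\}$. Then
\begin{equation}\label{eq:cm}
D^\ell B_k=\frac{1}{2^{\ell+1}n!}\sum_{i\in\mathfrak S_n}\esp\left(\Delta_\alpha S\,(\Delta_\alpha S)^\beta\right)\geq 0.
\end{equation}
\end{thm}

\begin{proof}
On square integrable functions of all $2n$ variables, let $\tau_j$ be the operator exchanging $X_j$ and $X_j'$. The $\tau_j$ are commuting self-adjoint involutions, so $\Delta_\alpha=\prod_{j\in\alpha}(Id-\tau_j)$ is self-adjoint, commutes with them, and satisfies $\Delta_\alpha^2=2^{\ell+1}\Delta_\alpha$. As $(\Delta_\alpha S)^\beta=\prod_{j\in\beta}\tau_j\,\Delta_\alpha S$, this gives
\[
2^{-(\ell+1)}\,\esp\left(\Delta_\alpha S\,(\Delta_\alpha S)^\beta\right)=\esp\left(S\,(\Delta_\alpha S)^\beta\right)=\sum_{C\subset\alpha}(-1)^{|C|}\,\esp\left(SS^{\beta\cup C}\right).
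\]
Since $|\beta|=k-1$, the average over $i$ of the right-hand side is
\[
\sum_{r=0}^{\ell+1}(-1)^r\binom{\ell+1}{r}c_{k-1+r}=D^{\ell+1}c_{k-1}=D^\ell B_k.
\]
Finally, given $(X_j,X_j')_{j\notin\beta}$, the variables $\Delta_\alpha S$ and $(\Delta_\alpha S)^\beta$ are independent and identically distributed, so the mean of their product is the mean of a square.
\end{proof}

The last sentence of this proof is the positivity argument of \cite{BLZ,DH}, and the invariance under exchanges is also used in \cite{DH}. Viewing the exchanges as operators removes both the induction on $\ell$ and the double summation over subsets in \cite[Lemma 1.1]{DH}. For $\ell=0$ and $k=1$, \eqref{eq:cm} reads
\begin{equation}\label{eq:B1}
B_1=\frac1{2n}\sum_{j=1}^n\esp\left(S-S^{\{j\}}\right)^2,
\end{equation}
so that $\Var S\leq nB_1$ is the Efron--Stein inequality.

\section{On the influence of one letter on longest common subsequences}

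Let now $X=X_1\cdots X_n$ and $Y=Y_1\cdots Y_n$ be words whose $2n$ letters are independent and uniform on $\{0,1\}$. Write $LCS(x;y)$ for the length of the longest common subsequences of two words $x$ and $y$, let $LC_n:=LCS(X;Y)$, and let $B_1(2n)$ be the term $B_1$ of $LC_n$, seen as a function of its $2n$ letters. Let $I_j$ be the probability that flipping $X_j$ changes $LC_n$. A resampled letter is flipped with probability $1/2$, and a flip changes $LC_n$ by at most one. Hence, by \eqref{eq:B1} and the symmetry between $X$ and $Y$,
\begin{equation}\label{eq:infl}
B_1(2n)=\frac{1}{4n}\sum_{j=1}^nI_j.
\end{equation}
In particular, the Efron--Stein inequality gives $\Var LC_n\leq n/2$, as found by Steele \cite{St}. The following theorem shows that this inequality cannot give a sublinear bound. It is \cite[Theorem 4.5]{DH}, with an explicit constant.

\begin{thm}\label{thm:b1}
For two independent uniform binary words of length $n$, and for all $n$ large enough,
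\[
B_1(2n)\geq 5\cdot10^{-9}.
\]
\end{thm}

The proof in \cite{DH} cuts the words into cells and shows that a positive fraction of these can be improved by changing their letters. To do so, it strengthens the theorem of Houdr\'e and Matzinger \cite{HM} on the closeness of optimal alignments to the diagonal. It also uses concentration and Lueker's computer-assisted upper and lower bounds \cite{Lu} on $\lim\esp LC_n/n$. Its constant is exponentially small in the size of the cells.

We retain from \cite{DH} the idea of looking for places where an optimal alignment can be improved, but need none of these tools. The plan is as follows. Skipping letters according to a rule fixed in advance matches two thirds of the letters read, whereas looking one letter ahead matches $7/10$ of them. To do that well, an optimal alignment must often change the word in which it skips. Each such change leaves an unused letter in both words, and when these two letters are close, a single flip nearby matters.

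\subsection{A lower bound on the mean}

Scanning procedures such as the one below go back to Chv\'atal and Sankoff \cite{CS}. Much better bounds are known \cite{Lu}, but any constant above $2/3$ would serve.

\begin{lem}\label{lem:mean}
$\liminf_{n\to\infty}\esp LC_n/n\geq 7/10$.
\end{lem}

\begin{proof}
Extend $X$ and $Y$ to infinite uniform words, and process them in rounds. If the remaining words are $aa'\cdots$ and $bb'\cdots$, proceed as follows.
\begin{itemize}
\item If $b=a$, match these letters and remove them.
\item If $b\neq a$ and $a'=b$, match $a'$ with $b$, and remove $a,a',b$.
\item Otherwise, match $a$ with $b'$ if they are equal, and in any case remove $a,b,b'$.
\end{itemize}
At the start of a round, $a$ is the only remaining letter that may have been read. So, whatever the past, the three cases have probabilities $1/2$, $1/4$, $1/4$, and the third gives a match half of the time. The rounds thus have i.i.d.\ outcomes. On average, a round gives $7/8$ of a match and removes $5/4$ letters from each word. Fix $c<4/5$. By the law of large numbers, with probability tending to one, the first $\lfloor cn\rfloor$ rounds remove at most $n$ letters from each word and give $(7c/8+o(1))n$ matches. Now let $c\to4/5$.
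\end{proof}

\subsection{On the number of switches of an optimal path}

A \emph{path} starts at $(1,1)$ and stops as soon as a coordinate reaches $n+1$. From $(i,j)$, it takes one of three steps: a \emph{match} to $(i+1,j+1)$, a \emph{skip} of $X_i$ to $(i+1,j)$, or a \emph{skip} of $Y_j$ to $(i,j+1)$. It is \emph{admissible} if $X_i=Y_j$ at each of its matches and $X_i\neq Y_j$ at each of its skips. Recall that, for letters $a\neq b$ and words $x,y$,
\[
LCS(ax;ay)=1+LCS(x;y),\qquad LCS(ax;by)=\max\{LCS(x;by),\,LCS(ax;y)\}.
\]
Following this recursion produces an admissible path with exactly $LC_n$ matches. Let $\Gamma$ be the first such path in some fixed ordering. A \emph{switch} is a pair of skips, one in each word, with no other skip between them. Let $R$ be the number of switches of $\Gamma$.

Counting encoded alignments is the classical way to bound $\esp LC_n$ from above \cite{CS,DP,BGNS}, and such counts are played against a lower bound on the mean in \cite{HM}. Here the count keeps track of the switches.

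\begin{lem}\label{lem:switch}
For all $n$ large enough, $\esp R\geq n/2500$.
\end{lem}

\begin{proof}
Each step of a fixed path $\pi$ tests a letter that no earlier step has tested. So, if $\pi$ has $|\pi|$ steps, it is admissible with probability $2^{-|\pi|}$, and $\pr(\Gamma=\pi)\leq 2^{-|\pi|}$.

Give a match the weight $1.08$ and the first skip the weight $0.46$. Give each later skip the weight $0.919$ if it is in the same word as the previous skip, and $0.001$ otherwise. Let $w(\pi)$ be the product of the weights along $\pi$. At every stage, the weights of the three possible steps add up to $2$, so $2^{-|\pi|}w(\pi)$ is a probability distribution on paths. Therefore,
\[
\esp\, w(\Gamma)\leq\sum_\pi2^{-|\pi|}w(\pi)=1.
\]
On the other hand, $\Gamma$ has $LC_n$ matches and at most $2(n-LC_n)$ skips, so
\[
w(\Gamma)\geq\tfrac12\,(1.08)^{LC_n}\,(0.919)^{2(n-LC_n)}\,1000^{-R}.
\]
By Jensen's inequality, $\esp\ln w(\Gamma)\leq0$. Since $\ln1.08>0.0769$, $\ln 0.919>-0.0845$ and $\ln1000<7$, we get
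\[
7\,\esp R\geq0.0769\,\esp LC_n-0.169\,(n-\esp LC_n)-\ln2.
\]
By Lemma~\ref{lem:mean}, the right-hand side is at least $(0.00313-o(1))n$, and $0.00313>7/2500$.
\end{proof}

\subsection{From switches to single flips}

\begin{lem}\label{lem:flip}
For all integers $n,m\geq1$,
\[
\esp R\leq\frac nm+2m\sum_{j=1}^nI_j.
\]
\end{lem}

\begin{proof}
For $u\in\{0,1\}^{n-1}$, $j\in\ens n$ and $c\in\{0,1\}$, let $u[j,c]$ be the word obtained by inserting $c$ into $u$ as the $j$-th letter. Say that $j$ is \emph{pivotal} for $(u,Y)$ if $LCS(u[j,0];Y)\neq LCS(u[j,1];Y)$. Inserting a copy of a letter just before it or just after it gives the same word:
\[
u[j,u_j]=u[j+1,u_j],\qquad 1\leq j\leq n-1.
\]
Consequently, if an interval of positions contains no pivotal one, then $LCS(u[j,c];Y)$ takes a single value as $j$ ranges over this interval and $c$ over $\{0,1\}$.

Let $U_i$ be the word $X$ with its $i$-th letter deleted. The law of $(U_i,Y)$ does not depend on $i$, so for all $i$ and $j$,
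\begin{equation}\label{eq:piv}
\pr\big(j\text{ is pivotal for }(U_i,Y)\big)=\pr\big(j\text{ is pivotal for }(U_j,Y)\big)=I_j.
\end{equation}

Call a switch \emph{short} if fewer than $m$ matches lie between its two skips. Distinct switches enclose disjoint sets of matches, so at most $n/m$ switches are not short. Suppose that a short switch of $\Gamma$ skips $X_i$, makes $k<m$ matches, and then skips a letter $b$ of $Y$. Delete $X_i$, and insert $b$ right after the $k$ matched letters of $X$. All the matches of $\Gamma$ survive, and the inserted letter can be matched with the skipped $b$. Thus,
\[
LCS(U_i[i+k,b];Y)>LC_n=LCS(U_i[i,X_i];Y),
\]
and some $j\in[i,i+m)$ is pivotal for $(U_i,Y)$. By \eqref{eq:piv}, the probability that a short switch begins with the skip of $X_i$ is at most $\sum_{j\in[i,i+m)}I_j$, where $j$ is restricted to $\ens n$. If the skip of $b$ comes first, the same argument, with $b$ inserted at position $i-k$, gives the bound $\sum_{j\in(i-m,i]}I_j$. Summing over $i$, the expected number of short switches is at most $2m\sum_jI_j$.
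\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b1}]
Combine Lemma~\ref{lem:switch}, Lemma~\ref{lem:flip} with $m=5000$, and \eqref{eq:infl}. For $n$ large enough,
\[
\frac n{2500}\leq\esp R\leq\frac n{5000}+40000\,nB_1(2n),
\]
that is, $B_1(2n)\geq5\cdot10^{-9}$.
\end{proof}

\begin{rem}
Since $LC_n$ is not constant, $B_1(2n)>0$ for every $n$, and so $\inf_{n\geq1}B_1(2n)>0$. As pointed out in \cite{DH}, this is only a necessary condition for $\Var LC_n$ to be of order $n$. We do not determine the order of the variance.
\end{rem}

\subsection{A note on biased words}

A separate result, \cite[Theorem 4.1]{DH}, concerns Bernoulli letters of parameter $p$. We record what its argument gives, because we do not recover the constant printed there. Let $\gamma_n(p)=\esp_pLC_n/n$, $\gamma(p)=\lim_n\gamma_n(p)$ and $V(p)=\limsup_n\Var_pLC_n/n$. Let $p_0\in(0,1/2)$ satisfy $\gamma(p_0)>\gamma(1/2)$. If $N$ is the number of ones among the $2n$ letters, then for $p\in[p_0,1/2]$, by the Cauchy--Schwarz inequality,
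\[
|\gamma_n'(p)|=\frac{|\Cov_p(LC_n,N)|}{np(1-p)}\leq\left(\frac{2\Var_pLC_n}{np_0(1-p_0)}\right)^{1/2}.
\]
Integrate over $(p_0,1/2)$ and apply the reverse Fatou lemma, which is allowed since $\Var_pLC_n\leq n/2$. This gives some $p_1\in(p_0,1/2)$ with
\[
V(p_1)\geq\frac12\,p_0(1-p_0)\left(\frac{\gamma(p_0)-\gamma(1/2)}{1/2-p_0}\right)^2.
\]
The statement in \cite{DH} has $2$ in place of the leading factor $1/2$. The difference comes from the formula for $\gamma_n'$ used there, which divides the sum over the $2n$ letters by $2n$, whereas the definition of $\gamma_n$ calls for $n$. Theorems~\ref{thm:cm} and~\ref{thm:b1} do not depend on this result.

\end{document}
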